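\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\I}{\mathcal I}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\Pn}{\mathbb P_n}
\DeclareMathOperator{\expit}{expit}
\title{Efficient Estimation for Two-Phase Studies with Zero Selection Probabilities, and a Sharp Threshold for Dependent Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two-phase studies often measure an expensive covariate only on subjects with extreme outcomes or residuals. Che, Han and Lawless used Phase 1 data to improve on conditional maximum likelihood in such studies. Their method needs independent selection, needs a correct Phase 1 model when some selection probabilities vanish, and need not be efficient. We give an estimator that attains the semiparametric efficiency bound with no Phase 1 model and no smoothness of the covariate distribution. It allows zero selection probabilities, case-only sampling, and selection by the ranks of fitted residuals. The design may omit any $k_n=o(\sqrt n)$ of the subjects that an independent design would select. This condition is necessary in logistic regression, even when the omissions follow a known function of the Phase 1 data. In that model the worst-case rate is $n^{-1/2}+k_n/n$ for all $k_n=o(n^{3/4})$.
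\end{abstract}

\section{Introduction}

When a covariate is too costly to measure on a whole cohort, one can record the outcome and the cheap covariates on everyone (Phase 1) and use them to decide who receives the costly measurement (Phase 2). Informative designs are often extreme. A sequencing study may rank subjects by a trait, or by its residual from a fitted regression, and sequence the two ends of the list \cite{lzt}. Most subjects then have no chance of selection, and the selection of each subject depends on the outcomes of the others.

Write $Y$ for the outcome, $X$ for the cheap covariates and $Z$ for the expensive ones. All are Euclidean, and we put $V=(Y,X)$ and $W=(X,Z)$. The $n$ Phase 1 subjects are independent and identically distributed. Given $W$, the outcome has density $f(y|w;\beta)$ with respect to a measure $\nu$, and the target is $\beta\in\mathbb R^d$. The law $G$ of $W$ is an unknown distribution on a known set $\mathcal W$. We call $X$ a surrogate if $f$ does not involve it. The indicator $R_i$ equals one when $Z_i$ is measured. Selection is \emph{independent} if, given the full data, the $R_i$ are independent Bernoulli variables with known means $\pi(V_i)$.

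Several methods are available. Inverse probability weighting and its augmented form \cite{rrz} require $\pi>0$. Robins, Hsieh and Newey \cite{rhn} derived the efficiency bound, and gave an efficient estimator for $X$ with at most two continuous components. Breslow, McNeney and Wellner \cite{bmw} proved that maximum likelihood is efficient when the Phase 1 data are stratum labels. Conditional maximum likelihood (CML) \cite{sw} and the pseudoscore method \cite{ccb} allow $\pi$ to vanish, but are generally inefficient. The sieve likelihood estimator of Tao, Zeng and Lin \cite{tzl} allows zero probabilities and continuous $X$, and is efficient. Its theory assumes bounded covariates with a smooth density.

Che, Han and Lawless \cite{chl} avoid estimating $G$. They combine the CML score with the score of a working model for $Y$ given $X$ through empirical likelihood, and obtain asymptotic normality and a gain over CML; see \cite{kc} for a related moment method. When $\pi$ has zeros, their working model must be correct. They also point out that their method applies neither to case-only studies nor to rank- or residual-based selection. Recent general results for dependent selection rely on positivity. Kluger and Bates \cite{kb} treat multiwave designs with probabilities bounded away from zero. Chiba and Morikawa \cite{cm} establish efficiency for survey designs whose limiting probabilities are bounded away from zero.

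We remove these restrictions from the result of \cite{chl} and replace its gain over CML by full efficiency (Theorems \ref{t1} and \ref{t2}). In contrast to \cite{tzl}, the covariate distribution needs no density, and the design needs no smoothness. Dependence is measured by the number $k_n$ of subjects that the design omits from an independently selected sample. Theorem \ref{t3} shows that our condition $k_n=o(\sqrt n)$ cannot be relaxed for any estimator.

The obstacle in Theorem \ref{t3} differs from those found for unknown selection probabilities \cite{rr} and for nonignorable missingness \cite{ma}, because our design is known and ignorable. The closest analogues we know of are the lower bounds for linear models with adaptively chosen regressors \cite{kha,lin}.

Section 2 treats independent selection. Section 3 treats dependent selection and gives the lower bounds. Section 4 works out examples, and Section 5 discusses limitations. Proofs are in the Appendix.

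\section{The Method Under Independent Selection}

A \emph{rule} is a measurable function $\pi(y,x)$ with values in $[0,1]$. Under a rule, a subject with covariates $w=(x,z)$ is selected with probability
\[
p_\pi(w;\beta)=\int\pi(y,x)f(y|w;\beta)\,d\nu(y).
\]
Let $B$ be the parameter set. Fix $c>0$, as small as desired, and let $\Pi$ be the set of rules with $p_\pi\ge c$ on $\mathcal W\times B$. A rule in $\Pi$ may vanish on a large set. The idea of imposing positivity on $p_\pi$ in place of $\pi$ appears in \cite{ccb}.

\subsection{Using the Phase 1 data without a model}

Let $O=(V,R,RZ)$ be the observation on one subject. For a function $b(O)$ define
\begin{equation}\label{M}
(\M_\beta b)(O)=b(O)-R\,\frac{E_\beta\{b(O)|W\}}{p_\pi(W;\beta)},
\end{equation}
where
\[
E_\beta\{b(O)|W=w\}=\int\big[\pi(y,x)b(y,x,1,z)+\{1-\pi(y,x)\}b(y,x,0,0)\big]f(y|w;\beta)\,d\nu(y).
\]
The function $\M_\beta b$ is observable and does not involve $G$. It has conditional mean zero given $W$, so it is an unbiased estimating function under every $G$.

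Both ingredients of \cite{chl} have this form. If $s=\partial\log f/\partial\beta$, then $\M_\beta(Rs)$ is the CML score. If $h$ is any integrable function of $V$, then
\[
\M_\beta h=h(V)-Ru(W;\beta),\qquad u=\frac{\int hf\,d\nu}{\int\pi f\,d\nu}.
\]
This $u$ is the function used in \cite{chl} when $\pi>0$. The difference $h-Ru$ remains unbiased when $\pi$ has zeros, whether or not $h$ comes from a correct model.

Let $P_0$ denote the law of $(Y,W,R)$ under $(\beta_0,G_0)$, and also expectation under that law. Put
\[
\N=\{\psi(O)\in L_2(P_0):E_0(\psi|W)=0\}.
\]
Let $\ell$ be the coordinatewise projection of $s(\beta_0)$ onto $\N$, and let $\I=P_0\ell\ell^T$. The scores for $G$ are the functions $E_0\{a(W)|O\}$ with $P_0a=0$. Their orthogonal complement among the mean-zero functions of $O$ is $\N$. Thus $\ell$ is the efficient score and $\I^{-1}$ is the semiparametric efficiency bound. The CML score is the projection of $s$ onto a subspace of $\N$, so its variance $S$ satisfies $S\le\I$.

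Dots denote derivatives in $\beta$, and $|\cdot|$ is the Euclidean or Frobenius norm. We assume the following.
\begin{enumerate}
\item[(C1)] $B$ is compact and convex, with $\beta_0$ in its interior. The density $f$ is positive and twice continuously differentiable in $\beta$. The function
\[
F(w)^2=1+\int\sup_{\beta\in B}\big(|\dot f|^2/f+|\ddot f|\big)\,d\nu
\]
is finite on $\mathcal W$, and $P_0F^2<\infty$.
\item[(C2)] $\pi\in\Pi$.
\item[(C3)] $\I$ is nonsingular, and no $(\beta,G)$ with $\beta\ne\beta_0$ gives $O$ the same law as $(\beta_0,G_0)$.
\end{enumerate}
Condition (C3) holds if the conditional likelihood identifies $\beta_0$ and $S$ is nonsingular. It can also hold when $S=0$; see Section 4.1.

\subsection{Attaining the efficiency bound}

Fix functions $b_1,b_2,\ldots$ of $O$ with $|b_j|\le1$, whose linear span contains the indicator of every box with rational or infinite endpoints. Any preferred bounded functions, such as truncated and rescaled working scores, can be listed first. Put $g_j(\beta)=\M_\beta b_j$, and write $\Pn$ for the sample mean. The initial estimator is a measurable minimizer
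\begin{equation}\label{init}
\widetilde\beta\in\arg\min_{\beta\in B}\sum_{j=1}^n2^{-j}|\Pn g_j(\beta)|.
\end{equation}
For $g=(g_1,\ldots,g_K)^T$, set
\[
\widehat J=-\Pn\frac{\partial g(\widetilde\beta)^T}{\partial\beta},\qquad
\widehat\Omega=\Pn g(\widetilde\beta)g(\widetilde\beta)^T+K^{-1}\mathrm{Id},\qquad
\widehat\I=\widehat J\widehat\Omega^{-1}\widehat J^T.
\]
The proposed estimator is
\begin{equation}\label{est}
\widehat\beta=\widetilde\beta+\widehat\I^{-1}\widehat J\widehat\Omega^{-1}\Pn g(\widetilde\beta),
\end{equation}
with $\widehat\beta=\widetilde\beta$ if $\widehat\I$ is singular. Reaching a bound through a growing list of moments follows \cite{cham,newey}, and regularizing their covariance follows \cite{cf}. The regularization makes collinear moments harmless.

Call a sequence $(\beta_n,G_n)$ \emph{admissible} if $\beta_n\to\beta_0$, $G_n\to G_0$ in total variation, and $F^2$ is uniformly integrable under the $G_n$. The convergence may be arbitrarily slow. The constant sequence and the usual local alternatives are admissible.

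\begin{theorem}\label{t1}
Assume (C1)--(C3) and independent selection. Let $K\to\infty$ with $K=o(n^{1/8})$. Along every admissible sequence, $\widehat\I\to\I$ in probability and
\begin{equation}\label{clt}
\sqrt n(\widehat\beta-\beta_n)\xrightarrow{d}N(0,\I^{-1}).
\end{equation}
\end{theorem}

Thus $\widehat\beta$ is regular and efficient, and Wald intervals are valid. Its asymptotic variance is no larger than that of any estimator in Section 2 of \cite{chl} that estimates the working parameter, including the one recommended there. Section 4.1 shows that the ratio of variances can be arbitrarily large. The remaining estimators of \cite{chl} take the working parameter as known or the working model as correct. They belong to smaller models, and we claim no variance ordering for them.

\section{The Method With Dependent Selection}

Give the subjects recorded random numbers $U_i$, uniform on $(0,1)$ and independent of each other and of the data. A \emph{design} is now any known measurable map from $(V_i,U_i)_{i\le n}$ to $(R_i)_{i\le n}$. A rule $\pi'$ \emph{nominates} subject $i$ if $U_i\le\pi'(V_i)$. A nominated subject with $R_i=0$ is \emph{omitted}.

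\subsection{Estimation with omitted subjects}

Split the subjects into fixed halves $H_1$ and $H_2$, as in cross-fitting \cite{schick}. The condition on the design is the following.
\begin{enumerate}
\item[(D)] For $r=1,2$, a rule $\pi_{nr}$ can be computed from $(V_i,U_i)_{i\notin H_r}$ such that $P_0|\pi_{nr}-\pi|\to0$ in probability. With probability tending to one, $\pi_{nr}\in\Pi$ and at most $k_n$ of the subjects in $H_r$ that it nominates are omitted.
\end{enumerate}
The limit $\pi$ need not be known, and $\I$ is the information for independent selection by $\pi$. Nothing is assumed about which subjects are omitted.

In the half $H_r$, compute (\ref{init}) and (\ref{est}) with $\pi_{nr}$ in place of $\pi$ and the nomination indicator in place of $R$. Omitted subjects contribute zero to every sum. Let $\widetilde\beta$, $\widehat\beta$ and $\widehat\I$ now denote the averages over the two halves.

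\begin{theorem}\label{t2}
Assume (C1)--(C3).
\begin{enumerate}
\item[(a)] Along every admissible sequence on which (D) holds,
\[
\widetilde\beta-\beta_n=O_p(n^{-1/2}+k_n/n).
\]
\item[(b)] If also $k_n=o(\sqrt n)$, let $K\to\infty$ with $K=o(n^{1/8})$ and $Kk_n=o(\sqrt n)$. Then $\widehat\I\to\I$ in probability and (\ref{clt}) holds.
\item[(c)] Suppose that, under $(\beta_0,G_0)$, condition (D) holds with $k_n=o(n)$ and $n^{-1}\sum_iR_i\to P_0\pi$ in probability. Then $\I^{-1}$ is the efficiency bound for the dependent design: the limit law of every regular estimator is $N(0,\I^{-1})$ convolved with some distribution.
\end{enumerate}
\end{theorem}

Part (c) is of the same type as the bounds in \cite{mw,cm}. It shows that the estimator in (b) loses nothing by ignoring $Z_i$ for subjects who were selected but not nominated.

\subsection{The number of omissions cannot be increased}

The design is known and ignorable, so one might hope to correct for the omissions. In general this is impossible. Consider
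\begin{equation}\label{logit}
P(Y=1|x,z)=\expit(\beta_c+\beta_X^Tx+\beta_Zz),
\end{equation}
where $x$ lies in a bounded set, $z\in\mathbb R$, and $\beta_Z>0$ throughout $B$. Here $F$ is bounded, since the logistic variance decays exponentially in $|z|$.

A \emph{$k_n$-thinning} of $\pi$ is a design that computes from $V_1,\ldots,V_n$ a set of at most $k_n$ subjects, and selects everyone outside that set who is nominated by $\pi$. It satisfies (D) with $\pi_{nr}=\pi$.

\begin{theorem}\label{t3}
In model (\ref{logit}), assume (C1)--(C3) and suppose that $X$ has no atoms under $G_0$.
\begin{enumerate}
\item[(a)] If $\limsup k_n/\sqrt n>0$, there is a $k_n$-thinning of $\pi$ under which the efficiency bound is still $\I^{-1}$, but no estimator satisfies (\ref{clt}) along all admissible sequences.
\item[(b)] If $1\le k_n=o(n^{3/4})$, there is a $k_n$-thinning of $\pi$ with the following property. For every estimator $T_n$ of the intercept, some admissible sequence has
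\[
\liminf_{n\to\infty}P\Big(|T_n-\beta_{n,c}|\ge\frac{k_n}{1000\,n}\Big)\ge\frac14.
\]
\end{enumerate}
In both parts the estimator may depend on the design.
\end{theorem}

In this model, therefore, (\ref{clt}) is attainable under every $k_n$-thinning \emph{if and only if} $k_n=o(\sqrt n)$. Since no estimator has a locally uniform rate faster than $n^{-1/2}$ even with full data, Theorems \ref{t2}(a) and \ref{t3}(b) also identify the local minimax rate under the worst $k_n$-thinning:
\[
n^{-1/2}+k_n/n\qquad\text{for } k_n=o(n^{3/4}).
\]
The rule $\pi\equiv1$ is allowed. A known design that measures all but $\sqrt n\log n$ subjects can thus preclude locally uniform root-$n$ estimation.

\section{Examples}

\subsection{Logistic regression with a surrogate covariate}

Let $P(Y=1|W)=\mu=\expit(\beta_c+\beta_ZZ)$.

\emph{The size of the gain.} Let $X$ be uniform on $[-1,1]$, let $Z=|X|$, and let $\pi\equiv\pi_0\in(0,1)$. The analyst does not know the relation between $X$ and $Z$. Put $v=\mu(1-\mu)$ and
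\[
e=(Y-\mu)\{Z-E(vZ)/E(v)\}.
\]
The score $s$ is almost surely a function of $V$. Hence $\ell=s$, and our estimator of $\beta_Z$ has asymptotic variance $1/Ee^2$.

Now take the working models of \cite[Section 4.2]{chl}: logistic regression of $Y$ on $X$, and of $R$ on $Y$ or on $(Y,X)$. All their limiting slopes are zero. So on $\{R=0\}$ every estimating function used there, and hence the influence function $\phi$ for $\beta_Z$, is a linear combination of $1,X,Y,XY$. Each of these four functions is orthogonal to $e$, by symmetry or by the centering in $e$. Regularity gives $E(\phi e)=1$, and therefore
\[
1=E(R\phi e)\le(E\phi^2)^{1/2}(\pi_0Ee^2)^{1/2}.
\]
The asymptotic variance of those estimators is at least $1/\pi_0$ times ours.

\emph{Case-only sampling.} Let $Z$ be binary and not independent of $X$, and let $\pi(y,x)=y$. Then $S=0$, while (C1) and (C2) hold. Choose a set $D$ such that $1\{X\in D\}$ and $Z$ are dependent. Applying (\ref{M}) to $(1-Y)1\{X\in D\}$ gives
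\[
1\{X\in D\}\big(1-Y-Re^{-\beta_c-\beta_ZZ}\big).
\]
The moment equations for $D$ and its complement are linear in $(e^{-\beta_c},e^{-\beta_c-\beta_Z})$. Their coefficient matrix is the probability table of $(1\{X\in D\},Z)$ with its columns multiplied by positive numbers, so it is nonsingular. The equations thus determine $\beta$. Their Jacobian, which is minus the covariance of two elements of $\N$ with $s$, is nonsingular. So (C3) holds and Theorem \ref{t1} applies.

\subsection{Linear regression with an expensive covariate}

Let $Y$ given $W$ be normal with mean $\beta_c+\beta_W^TW$ and unknown variance, bounded away from zero on $B$. Assume that $W$ has finite third moments and a nonsingular covariance matrix under $G_0$.

Fit any function $\widehat m(x)$ to the Phase 1 data. Select the subjects with the $\lceil\alpha_1n\rceil$ smallest and the $\lceil\alpha_2n\rceil$ largest residuals $Y_i-\widehat m(X_i)$, where $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2<1$. The choice $\widehat m=0$ gives selection by the rank of $Y$.

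Let $\widehat m_r$ be the fit computed without $H_r$. Suppose there are nonrandom functions $m_n$, converging to some $m$ in $P_0$-probability, and known sequences $\delta_n\to0$ and $k_n=o(\sqrt n)$, such that with probability tending to one
\begin{equation}\label{fit}
\max_{\check m\in\{\widehat m,\widehat m_1,\widehat m_2\}}|\check m(X_i)-m_n(X_i)|\le\delta_n
\quad\text{for all but $k_n$ subjects.}
\end{equation}
The limit $m$ need not be $E(Y|X)$, and the complexity of the fitting procedure is unrestricted.

Choose $a_n\to0$ with $a_n/(\delta_n+n^{-1/2})\to\infty$. Compute the sample quantiles of $\{Y_i-\widehat m_r(X_i):i\notin H_r\}$ at levels $\alpha_1-a_n$ and $1-\alpha_2+a_n$. Let $\pi_{nr}(y,x)$ indicate that $y-\widehat m_r(x)$ lies outside the interval between them.

\begin{corollary}\label{c1}
Under (\ref{fit}), the hypotheses of Theorem \ref{t2} hold, where $\pi$ selects the lower $\alpha_1$ tail and the upper $\alpha_2$ tail of $Y-m(X)$. Hence $\widehat\beta$ is asymptotically normal and efficient for this design.
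\end{corollary}

\section{Discussion}

Efficiency with zero selection probabilities needs neither a Phase 1 model nor a smooth covariate distribution. The reason is that the functions (\ref{M}) are exactly unbiased and span $\N$, so approximation error affects only the variance. Dependent selection is harmless when the sample contains all but $o(\sqrt n)$ members of an independently selected sample of nearly the same size. That allowance is the largest possible in general.

The results are asymptotic, and we have not studied how to choose $K$ or the $b_j$ in finite samples. Condition (C2) excludes covariate strata that are never sampled, as well as one-tail sampling with an unbounded linear predictor. The lower bounds concern worst-case designs in logistic regression, and they use rare values of $Z$ of order $\log n$. We do not determine the threshold for other outcome models or for bounded $Z$, nor the rate when $k_n$ is of order $n^{3/4}$ or larger.

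\section{Appendix}

The letter $C$ denotes constants that do not depend on $n$, $j$ or $K$.

\subsection{Approximation of the efficient score}

In this subsection and the next, $(\beta_n,G_n)$ is admissible, and $\pi_n\in\Pi$ is a nonrandom sequence with $P_0|\pi_n-\pi|\to0$. Put $\Delta=1\{U\le\pi_n(V)\}$ and $O=(V,\Delta,\Delta Z)$. Let $P_n$ be the law of $(Y,W,\Delta)$. By Scheff\'e's lemma, $P_n\to P_0$ in total variation. Let $g_{nj}(\beta)$ be (\ref{M}) for $b_j$ and $\pi_n$, with $\Delta$ in place of $R$. Write $s_n=s(\beta_n)$ and $s=s(\beta_0)$.

Condition (C1) permits two differentiations under the integrals in (\ref{M}), and gives $\int|\dot f|\,d\nu\le F$ and $\int|\ddot f|\,d\nu\le F^2$. Since $p_{\pi_n}\ge c$,
\begin{equation}\label{bd}
|g_{nj}|\le C,\qquad|\dot g_{nj}|\le CF,\qquad|\ddot g_{nj}|\le CF^2.
\end{equation}
The identity $E_\beta\{g_{nj}(\beta)|W\}=0$ and its derivative give
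\begin{equation}\label{id}
P_ng_{nj}(\beta_n)=0,\qquad P_n\dot g_{nj}(\beta_n)=-P_n\{s_ng_{nj}(\beta_n)\}.
\end{equation}
Also, for any sequence $\beta_n'\to\beta'$ in $B$,
\begin{equation}\label{cv}
g_{nj}(\beta_n')\to g_j(\beta')\quad\text{in $P_0$-probability}.
\end{equation}
Indeed, $\int|f(\beta_n')-f(\beta')|\,d\nu\le F|\beta_n'-\beta'|$. Moreover $\iint|\pi_n-\pi|f(\beta')\,d\nu\,dG_0\to0$, because $f>0$ makes the laws of $(Y,W)$ under $(\beta',G_0)$ and $(\beta_0,G_0)$ equivalent.

The operator $\M_{\beta_0}$ is bounded on the square-integrable functions of $O$, maps them into $\N$, and is the identity on $\N$. The span of the $b_j$ is dense among these functions. Hence
\begin{equation}\label{dense}
\text{the span of $g_1(\beta_0),g_2(\beta_0),\ldots$ is dense in $\N$.}
\end{equation}

Let a probability measure $\Lambda$ dominate all $P_n$, $n\ge0$, and put $\rho_n=(dP_n/d\Lambda)^{1/2}$. Then $\rho_n\to\rho_0$ in $L_2(\Lambda)$. Write $t_n\leadsto t$ if $t_n\rho_n\to t\rho_0$ in $L_2(\Lambda)$. This convergence preserves inner products. It holds whenever the $t_n$ are uniformly bounded and tend to $t$ in $P_0$-probability. In particular, $g_{nj}(\beta_n)\leadsto g_j(\beta_0)$.

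We also have $s_n\leadsto s$. The function $\int|\dot f|^2/f\,d\nu$ is continuous in $\beta$ and at most $F^2$, so admissibility gives $P_n|s_n|^2\to P_0|s|^2$. Together with $s_n\rho_n\to s\rho_0$ in $\Lambda$-measure, this gives convergence in $L_2(\Lambda)$.

Put $g_n=(g_{n1},\ldots,g_{nK})^T$, evaluated at $\beta_n$ unless stated otherwise, and define
\[
J_n=P_ns_ng_n^T,\qquad\Omega_n=P_ng_ng_n^T+K^{-1}\mathrm{Id},\qquad A_n=J_n\Omega_n^{-1},\qquad\ell_n=A_ng_n.
\]

\begin{lemma}\label{l1}
If $K\to\infty$, then $|A_n|=O(\sqrt K)$, $\ell_n\leadsto\ell$ and $A_nJ_n^T\to\I$.
\end{lemma}

\begin{proof}
The matrix $A_n$ minimizes $P_n|s_n-Ag_n|^2+|A|^2/K$. Comparison with $A=0$ gives $|A_n|=O(\sqrt K)$ and $P_n|\ell_n|^2=O(1)$. Comparison with fixed matrices padded by zeros, together with (\ref{dense}), gives
\begin{equation}\label{ls}
\limsup P_n|s_n-\ell_n|^2\le P_0|s-\ell|^2.
\end{equation}

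We claim that $\int\ell_n\rho_n\,t\rho_0\,d\Lambda\to0$ for every $t\in L_2(P_0)$ orthogonal to $\N$. The space $\N$ is the orthogonal complement of the functions $a(W)$ and $e-E_0(e|O)$, where $a$ and $e=e(Y,W,\Delta)$ are bounded. Since $\ell_n\rho_n$ is bounded in $L_2(\Lambda)$, it suffices to treat these two kinds of $t$.

For the first kind put $t_n=t$. For the second put $t_n=e-E_n(e|O)$, using a version of the conditional expectation bounded by $\sup|e|$. In both cases $P_n\ell_nt_n=0$. In the second case $\chi_n=\operatorname{sign}(t_n-t)$ is a function of $O$, so
\[
P_0|t_n-t|=P_0\chi_nt_n=(P_0-P_n)\chi_nt_n\to0.
\]
Thus $t_n\leadsto t$ in both cases, which proves the claim.

Apply the claim to the coordinates of $s-\ell$. With norms in $L_2(\Lambda)$,
\[
P_n|s_n-\ell_n|^2=\|s\rho_0-\ell_n\rho_n\|^2+o(1)=P_0|s-\ell|^2+\|\ell\rho_0-\ell_n\rho_n\|^2+o(1).
\]
By (\ref{ls}), $\ell_n\leadsto\ell$. Finally, $A_nJ_n^T=P_n\ell_ns_n^T\to P_0\ell s^T=\I$.
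\end{proof}

\subsection{Expansion for a nonrandom rule}

Let $\mathcal D$ be an arbitrary random set of subjects, of size at most $k_n$ with probability tending to one. Write $\Pn't=n^{-1}\sum_{i\notin\mathcal D}t(O_i)$. Define $\widetilde\beta$ and $\widehat\beta$ by (\ref{init}) and (\ref{est}), using $\Pn'$ and the $g_{nj}$.

\begin{lemma}\label{l2}
We have $\widetilde\beta-\beta_n=O_p(n^{-1/2}+k_n/n)$. If $K\to\infty$, $K=o(n^{1/8})$ and $Kk_n=o(\sqrt n)$, then $\widehat\I\to\I$ in probability and
\[
\widehat\beta-\beta_n=\I^{-1}\Pn\ell_n+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
We first show that, for some $c_1>0$ and all large $n$,
\begin{equation}\label{sep}
\sum_{j\ge1}2^{-j}|P_ng_{nj}(\beta)|\ge c_1|\beta-\beta_n|\qquad\text{for all }\beta\in B.
\end{equation}
Otherwise, along a subsequence, there are $\beta_n'\ne\beta_n$ with $\beta_n'\to\beta'$, with $(\beta_n'-\beta_n)/|\beta_n'-\beta_n|\to v$, and with $P_ng_{nj}(\beta_n')=o(|\beta_n'-\beta_n|)$ for each $j$. By (\ref{cv}), $P_0g_j(\beta')=0$ for all $j$. This says that
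\[
P_0b_j=\int E_{\beta'}(b_j|W=w)\,dG'(w),\qquad dG'=\frac{p_\pi(w;\beta_0)}{p_\pi(w;\beta')}\,dG_0.
\]
By the choice of the $b_j$, the measure $G'$ has mass one and $(\beta',G')$ gives $O$ the same law as $(\beta_0,G_0)$. So $\beta'=\beta_0$ by (C3). A Taylor expansion using (\ref{bd}) and (\ref{id}) now gives
\[
P_ng_{nj}(\beta_n')/|\beta_n'-\beta_n|\to-P_0\{g_j(\beta_0)s^Tv\}.
\]
All these limits vanish, so $v^T\ell=0$ by (\ref{dense}). This contradicts (C3) and proves (\ref{sep}).

Let $\mathcal F$ be a class indexed by $B$ whose envelope and Lipschitz coefficient are at most $CF$. The bracketing maximal inequality gives $E\sup_{t\in\mathcal F}|(\Pn-P_n)t|\le C(P_nF^2/n)^{1/2}$ \cite[Example 19.7 and Corollary 19.35]{vdv}. By (\ref{bd}) this applies to $\{g_{nj}(\beta):\beta\in B\}$, uniformly in $j$. Hence
\[
\sum_j2^{-j}\sup_\beta|\Pn'g_{nj}(\beta)-P_ng_{nj}(\beta)|=O_p(n^{-1/2}+k_n/n).
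\]
Compare the criterion (\ref{init}) at $\widetilde\beta$ and at $\beta_n$. By (\ref{sep}), $c_1|\widetilde\beta-\beta_n|$ is at most twice the left side of the last display plus $C2^{-n}$. This proves the first assertion.

For the second assertion we have $\widetilde\beta-\beta_n=O_p(n^{-1/2})$. The errors in $\widehat\Omega$ and $\widehat J$ come from sampling, from substituting $\widetilde\beta$, and from dropping $\mathcal D$. Bound the first by second moments and the other two by (\ref{bd}), using
\[
\frac1n\sum_{i\in\mathcal D}F(W_i)\le(|\mathcal D|/n)^{1/2}(\Pn F^2)^{1/2}=O_p(n^{-1/4}).
\]
This gives
\[
|\widehat\Omega-\Omega_n|=O_p(Kn^{-1/2}),\qquad|\widehat J-J_n|=O_p(K^{1/2}n^{-1/4}).
\]
The operator norm of $\widehat\Omega^{-1}$ is at most $K$. So $\widehat A=\widehat J\widehat\Omega^{-1}$ satisfies
\[
|\widehat A-A_n|=\big|\{\widehat J-J_n-A_n(\widehat\Omega-\Omega_n)\}\widehat\Omega^{-1}\big|=O_p(K^{3/2}n^{-1/4})=o_p(K^{-1/2}).
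\]
As $|J_n|=O(\sqrt K)$, it follows that $\widehat\I=A_nJ_n^T+o_p(1)=\I+o_p(1)$.

Next, (\ref{bd}), (\ref{id}) and Taylor's theorem give
\[
\Pn'g_n(\widetilde\beta)=\Pn g_n-J_n^T(\widetilde\beta-\beta_n)+O_p\{\sqrt K(k_n+1)/n\}.
\]
The right side has norm $O_p(\sqrt{K/n})$. Multiplying by $\widehat A$, and using $K(k_n+1)=o(\sqrt n)$, we get
\[
\widehat A\,\Pn'g_n(\widetilde\beta)=\Pn\ell_n-\I(\widetilde\beta-\beta_n)+o_p(n^{-1/2}).
\]
Since $\Pn\ell_n=O_p(n^{-1/2})$, substitution in (\ref{est}) completes the proof.
\end{proof}

\subsection{Asymptotic distribution and efficiency of $\widehat\beta$}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}(a),(b)]
Let $O_i^\circ$ be the observation under independent selection by $1\{U_i\le\pi(V_i)\}$. Given $\eta>0$, choose a bounded $\ell'(O)$ with $P_0|\ell-\ell'|^2<\eta$. In the setting of Lemma \ref{l2}, $P(O_i\ne O_i^\circ)\to0$. By Lemma \ref{l1} and $P_n\ell_n=0$,
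\begin{equation}\label{app}
E\Big|n^{-1/2}\sum_i\big[\ell_n(O_i)-\{\ell'(O_i^\circ)-E\ell'(O_i^\circ)\}\big]\Big|^2\le\eta+o(1).
\end{equation}
By the Lindeberg theorem, the normalized sum of the terms in braces is asymptotically normal with the $P_0$-covariance of $\ell'$. Letting $\eta\to0$ gives $\sqrt n\,\Pn\ell_n\to N(0,\I)$ in distribution. The case $\pi_n=\pi$, $k_n=0$ is Theorem \ref{t1}.

For Theorem \ref{t2}, condition on the subjects outside $H_r$. The rule $\pi_{nr}$ is then fixed, and the subjects in $H_r$ remain independent and identically distributed. Every subsequence has a further subsequence along which, almost surely, three things hold: $\pi_{nr}\in\Pi$ eventually, $P_0|\pi_{nr}-\pi|\to0$, and the conditional probability of more than $k_n$ omissions tends to zero. Lemma \ref{l2} and (\ref{app}) therefore apply conditionally in each half. The resulting bounds in probability hold unconditionally by dominated convergence. This gives (a) and the consistency of $\widehat\I$.

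The approximating terms $\ell'(O_i^\circ)$ do not involve the random rules, so they are independent across all $n$ subjects. Averaging the two expansions and letting $\eta\to0$ gives (\ref{clt}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(c)]
By (D), only $o_p(n)$ subjects have $U_i\le\pi(V_i)$ and $R_i=0$. Since $n^{-1}\sum R_i\to P_0\pi$, only $o_p(n)$ have $U_i>\pi(V_i)$ and $R_i=1$.

Consider the alternatives $\beta_0+v/\sqrt n$ and $(1+a/\sqrt n)\,dG_0$, with $a$ bounded and of mean zero. Let $L_n$ be the full-data likelihood ratio for one subject. By (C1) the root density is continuously differentiable and the information is continuous. Hence $\sqrt n(\sqrt{L_n}-1)$ converges in $L_2(P_0)$ \cite[Lemma 7.6]{vdv}. Under any design the observed-data likelihood ratio is
\[
\prod_iE_0(L_n|V_i)\prod_{i:R_i=1}\lambda_{ni},\qquad\lambda_{ni}=L_{ni}/E_0(L_n|V_i).
\]
Given all the $(V_i,U_i)$, the $\lambda_{ni}$ are independent with mean one. The triangle inequality in conditional $L_2$ gives
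\[
nE_0\{(\sqrt{\lambda_{ni}}-1)^2|V_i\}\le\xi_{ni}:=4nE_0\{(\sqrt{L_n}-1)^2|V_i\},
\]
and the $\xi_{ni}$ are uniformly integrable. Let $T$ be a set of $o_p(n)$ subjects determined by the $(V_i,U_i)$. The conditional mean of $(\prod_{i\in T}\sqrt{\lambda_{ni}}-1)^2$ is at most $n^{-1}\sum_{i\in T}\xi_{ni}=o_p(1)$.

Apply this to the two sets in the first paragraph. The likelihood ratio equals that under independent selection times $1+o_p(1)$. The two experiments are thus locally asymptotically normal with the same inner product. In such experiments the limit law of a regular estimator has a Gaussian convolution factor that depends only on the inner product and the derivative of the parameter \cite[Theorem 3.11.2]{vw}. By Section 2.1 this factor is $N(0,\I^{-1})$.
\end{proof}

\subsection{Lower bounds}

The alternatives below remove the controls ($Y=0$) from a small set of $X$ values, which shifts the intercept elsewhere. There are so many candidate sets that some contain no control by chance, and the design hides $Z$ on all such sets. Concealing one set among many is related to the soft-covering argument of information theory \cite{wyner}.

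\medskip\noindent\emph{The sets.}
Let $\phi$ be the intercept coordinate of $\I^{-1}\ell$, and put $\sigma^2=P_0\phi^2$ and $q=P_0(Y=0)$. Fix $\epsilon\in(0,1)$ and put $\tau=-\log(1-\epsilon)$. Fix also a finite set $\mathcal L$ of levels and positive integers $M_l$, $l\in\mathcal L$. All of these will depend on $n$.

Lyapunov's convexity theorem states that, for finitely many nonatomic finite signed measures, every measurable set has a subset carrying the fraction $\epsilon$ of each measure. Apply it to
\[
P_0(Y=0,X\in\cdot),\qquad P_0(Y=1,X\in\cdot),\qquad P_0[(1-Y)\phi\,1\{X\in\cdot\}].
\]
Construct sets $D_{lm}$, $1\le m\le M_l$, one at a time. Each takes the fraction $\epsilon$ of every cell of the partition generated by the earlier sets. Under $P_0$, the indicators $1\{X\in D_{lm}\}$ are then independent Bernoulli$(\epsilon)$ variables, jointly independent of $Y$, and
\begin{equation}\label{ly}
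P_0[(1-Y)\phi\,1\{X\in D_{lm}\}]=\epsilon P_0[(1-Y)\phi].
\end{equation}

\medskip\noindent\emph{The alternatives.}
Let $\omega=(\omega_l)_{l\in\mathcal L}$ with $\omega_l\in\{0,\ldots,M_l\}$. Let $|\omega|$ count its nonzero entries, and let $D_\omega$ be the union of the sets $D_{l\omega_l}$ over those entries. Define a law $Q_\omega$ for $(Y,X,Z)$ by
\begin{equation}\label{Q}
dQ_\omega/dP_0=Y+(1-Y)e^{\tau|\omega|}1\{X\notin D_\omega\}.
\end{equation}
It has the same $Y$ marginal as $P_0$. Off $D_\omega$, it satisfies (\ref{logit}) with the parameter $\beta_\omega$ obtained by lowering the intercept of $\beta_0$ by $\tau|\omega|$. On $D_\omega$ it has $Y=1$.

Choose $z_n=O(\log n)$ such that $f(0|x,z_n;\beta)\le n^{-2}$ for all $x$ and all $\beta\in B$. Define $P_\omega$ as follows. Draw from $Q_\omega$ and, if $X\in D_\omega$, replace $Z$ by $z_n$ and redraw $Y$ from (\ref{logit}) at $\beta_\omega$. Then $P_\omega$ satisfies the model with parameter $\beta_\omega$. In a sample of size $n$, the redrawing changes some outcome with probability at most $1/n$. Also
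\[
d_{TV}(P_\omega,P_0)\le P_0(X\in D_\omega)\le|\mathcal L|\epsilon.
\]
As $F$ is bounded, every sequence of these alternatives is admissible if $|\mathcal L|\tau\to0$.

\medskip\noindent\emph{The design.}
Let $n_0$ be the number of controls. The design chooses a level $l^*$ as a function of $n_0$. Call $D_{l^*m}$ \emph{vacant} if it contains the $X_i$ of no control. Let $N$ be the number of vacant sets, and let $\mathcal E$ be the set of subjects with $X_i$ in a vacant set. The design excludes $\mathcal E$ if $|\mathcal E|\le k_n$, and excludes nobody otherwise. It is a $k_n$-thinning.

Put $\mu=M_{l^*}e^{-\tau n_0}$. For a sample from $Q_\omega$, conditionally on all the outcomes, (\ref{Q}) and the independence of the sets give three facts.
\begin{enumerate}
\item[(F1)] If $\omega_{l^*}=0$, then $N$ is binomial$(M_{l^*},e^{-\tau n_0})$, with mean $\mu$. Otherwise $D_{l^*\omega_{l^*}}$ is vacant and $N-1$ is binomial$(M_{l^*}-1,e^{-\tau n_0})$.
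\item[(F2)] Fix the other entries of $\omega$. The likelihood ratio of $\omega_{l^*}=m$ to $\omega_{l^*}=0$ is $e^{\tau n_0}1\{D_{l^*m}\text{ is vacant}\}$. Its average over $m=1,\ldots,M_{l^*}$ is $N/\mu$.
\item[(F3)] Given also the data on the controls, $|\mathcal E|$ is stochastically at most binomial$(nN,\epsilon)$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{t3}(a)]
Reducing $k_n$ if necessary, assume that $k_n\le\sqrt n$. Theorem \ref{t2}(c) then shows that the bound is $\I^{-1}$. Work along a subsequence on which $k_n\ge c_0\sqrt n$ for some $c_0>0$.

Use a single level, with $\tau=\kappa/\sqrt n$ and $M=\lceil e^{\tau nq}\rceil$, where $\kappa\in(0,1]$ is chosen below. Index the alternatives by $m=1,\ldots,M$. Let $\overline Q$ and $\overline P$ be the averages over $m$ of the laws of samples from $Q_m$ and $P_m$, including the $U_i$.

We have $1\le\mu e^{\tau(n_0-nq)}\le2$, and Hoeffding's lemma gives $Ee^{t(n_0-nq)}\le e^{nt^2/8}$ for all real $t$. So $E\mu^2$ and $E\mu^{-1}$ are bounded by absolute constants. By (F1) and (F3), under every $Q_m$,
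\[
E|\mathcal E|^2\le(n\epsilon)^2EN^2+n\epsilon EN\le C(\kappa^2n+\sqrt n),
\]
with $C$ absolute. Couple the samples from $Q_m$ and $P_m$ as in the definition of $P_m$. All subjects with $X_i\in D_m$ belong to $\mathcal E$. The observed data therefore agree unless $|\mathcal E|>k_n$ or a redrawn outcome changes. Thus every observed-data event $A$ satisfies
\begin{equation}\label{close}
|\overline P(A)-\overline Q(A)|\le C\kappa^2/c_0^2+o(1).
\end{equation}

Suppose an estimator satisfies (\ref{clt}) along all admissible sequences, and let $T_n$ be its intercept. The observed data are a function of the independent observations $(O_i^\circ,U_i)$. In that larger experiment the estimator is regular with the efficient limit law. Such an estimator is asymptotically linear in the efficient influence function \cite[Lemma 25.23]{vdv}. So under $P_0$,
\begin{equation}\label{lin}
\sqrt n(T_n-\beta_{0,c})=n^{-1/2}\sum_i\phi(O_i^\circ)+o_p(1).
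\end{equation}
By (F1) and (F2), the likelihood ratio of $\overline Q$ to the $P_0$ sample is $N/\mu$, and its second moment is at most $1+E\mu^{-1}$. By the Cauchy--Schwarz inequality, (\ref{lin}) also holds under $\overline Q$.

By (\ref{ly}), $Q_m\phi=0$. The densities (\ref{Q}) are uniformly bounded and tend to one in $P_0$-probability, uniformly in $m$. The Lindeberg theorem shows that the sum in (\ref{lin}) tends to $N(0,\sigma^2)$ under $Q_m$, uniformly in $m$. Hence
\[
\overline Q(T_n\le\beta_{0,c})\to1/2.
\]
On the other hand, every sequence $P_{m_n}$ is admissible and has intercept $\beta_{0,c}-\kappa/\sqrt n$. So (\ref{clt}) gives
\[
\overline P(T_n\le\beta_{0,c})\to\Phi(\kappa/\sigma).
\]
Now (\ref{close}) implies $\Phi(\kappa/\sigma)-1/2\le C\kappa^2/c_0^2$. This is false for a sufficiently small $\kappa$ that depends only on $c_0$ and $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(b)]
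Take $\epsilon=k_n/(500n)$ and
\[
\mathcal L=\{\lceil\tau j\rceil:j\in\mathbb Z,\ |j-nq|\le\sqrt n\},\qquad M_l=\lceil4e^l\rceil.
\]
Then $|\mathcal L|\tau\le(2\tau\sqrt n+2)\tau\to0$, because $k_n=o(n^{3/4})$. Let $\mathcal G$ be the event $|n_0-nq|\le\sqrt n$. By Chebyshev's inequality it has probability at least $3/4$ under every $Q_\omega$. On $\mathcal G$ take $l^*=\lceil\tau n_0\rceil$, so that $4\le\mu\le12$. Off $\mathcal G$ take $\mathcal E$ to be empty.

Give $\omega$ the prior under which its entries are independent, and each is zero with probability $1/2$ and otherwise uniform on $\{1,\ldots,M_l\}$. Draw a sample from $Q_\omega$. Define the \emph{ideal data} to consist of all the $(V_i,U_i)$, together with the expensive covariate of each nominated subject outside $\mathcal E$. That covariate is reported as $z_n$ if $X_i\in D_\omega$ and as $Z_i$ otherwise.

By (F1) and (F3), $E|\mathcal E|\le13n\epsilon$. The ideal data can therefore be coupled to agree with the observed data under $P_\omega$, except with probability at most $13/500+1/n$. Extend $T_n$ arbitrarily to ideal data on which it is not defined.

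Condition on the outcomes, assumed to lie in $\mathcal G$, and on $\omega_l$ for all $l\ne l^*$. The law of the outcomes does not depend on $\omega$, so $\omega_{l^*}$ keeps its prior law. The intercept then takes two equally likely values, a distance $\tau$ apart, according to whether $\omega_{l^*}=0$.

If $\omega_{l^*}\ne0$, every subject with $X_i\in D_{l^*\omega_{l^*}}$ lies in $\mathcal E$. The ideal data are thus the same function of the $Q_\omega$ sample and the $U_i$ for all values of $\omega_{l^*}$. By (F1) and (F2), their laws under the two intercept values are at total variation distance at most
\[
\tfrac12E|N/\mu-1|\le\frac1{2\sqrt\mu}\le\frac14,
\]
where the expectation is conditional and taken with $\omega_{l^*}=0$. Any estimator therefore errs by at least $\tau/2$ with conditional probability at least $(1-1/4)/2=3/8$.

For the observed data, the prior probability of such an error is at least
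\[
\frac34\cdot\frac38-\frac{13}{500}-\frac1n,
\]
which exceeds $1/4$ for large $n$. Some $\omega=\omega_n$ attains at least this average. Since $\tau/2\ge k_n/(1000n)$, the admissible sequence $P_{\omega_n}$ has the stated property.
\end{proof}

\subsection{Selection by residual ranks}

\begin{proof}[Proof of Corollary \ref{c1}]
As $\beta$ varies over $B$, the normal mean ranges over an interval of length at most $C(1+|w|)$. The integrand in (C1) is at most $C(1+|w|^2)$ on that interval and has Gaussian decay outside it. So $F^2\le C(1+|w|^3)$, and (C1) holds.

A rule that excludes only an interval of outcomes of length at most $L$ has $p_\pi\ge2\Phi\{-L/(2\sigma_{\min})\}$, where $\sigma_{\min}$ is the smallest error standard deviation in $B$. This gives (C2). The score is a quadratic polynomial in $y$, and a normal density restricted to two tails determines its mean and variance. As $W$ has nonsingular covariance, $S$ is nonsingular and the conditional likelihood identifies $\beta_0$. This gives (C3).

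Let $\Gamma_n$ be the distribution function of $Y-m_n(X)$ under $(\beta_n,G_n)$. It is Lipschitz with a constant $C$ that does not depend on $n$. It converges pointwise to the distribution function of $Y-m(X)$ under $P_0$, which is continuous and strictly increasing. By (\ref{fit}) and the Dvoretzky--Kiefer--Wolfowitz inequality, each empirical residual distribution used by the design or by a rule is uniformly within
\[
O_p(\delta_n+n^{-1/2}+k_n/n)=o_p(a_n)
\]
of $\Gamma_n$. So $\Gamma_n$ equals $\alpha_1+o_p(a_n)$ at the lower cut point of the design, and $\alpha_1-a_n+o_p(a_n)$ at that of $\pi_{nr}$. With probability tending to one, the first cut point exceeds the second by at least $a_n/(2C)>2\delta_n$. The upper cut points are treated symmetrically. Every nominated subject who satisfies the inequality in (\ref{fit}) is then selected, so at most $k_n$ are omitted.

The cut points converge in probability to the quantiles that define $\pi$. In particular, $\pi_{nr}\in\Pi$ with probability tending to one if $c$ is small enough. Since $\widehat m_r$ is independent of the subjects in $H_r$, (\ref{fit}) and a conditional Chebyshev inequality give
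\[
G_n(|\widehat m_r-m_n|>\delta_n)=o_p(1).
\]
The same holds with $G_0$ in place of $G_n$, by convergence in total variation. Hence $P_0|\pi_{nr}-\pi|=o_p(1)$, and (D) holds. Finally, $n^{-1}\sum R_i\to\alpha_1+\alpha_2=P_0\pi$.
\end{proof}

\end{document}
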